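\documentclass[prc,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{The Weibull limit of thinned Gaussian ensembles\\
by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the eigenvalues of an $N\times N$ Gaussian random matrix are kept
independently with probability $f$, the limiting law of the largest
remaining one passes from Tracy-Widom to Weibull as $f$ decreases to zero.
We give a short proof of this Weibull limit, found by Bohigas, de Carvalho
and Pato, using only the joint density of the eigenvalues. One integration
by parts yields a second moment inequality for the resolvent. At a fixed
point it gives the density near the edge. At a point that follows the
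largest eigenvalue it controls the spectrum beyond the edge. The proof
covers every fixed Dyson index $\beta>0$ and every limit in which $f\to0$
and $Nf\to\infty$.
\end{abstract}
\maketitle

\section{Introduction}

The largest eigenvalue of the Gaussian orthogonal, unitary and symplectic
ensembles (GOE, GUE and GSE) follows the laws found by Tracy and Widom
(TW)~\cite{TW}. Bohigas, de Carvalho and Pato~\cite{BCP} connected these
laws to classical ones in two ways. Multiplying the matrix by a random
factor leads to the normal distribution. Thinning the spectrum, that is,
keeping each eigenvalue independently with probability $f$, leads as
$f\to0$ to the Weibull distribution of extreme value theory. The second
statement is the substantial one, and it is the subject of this note.

In Ref.~\cite{BCP} it was derived from Painlev\'e~II formulas, by using at
small $f$ an expansion known for fixed $f$ and discarding oscillating
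terms. A rigorous treatment is due to Bothner and Buckingham~\cite{BB}.
Their Riemann-Hilbert analysis also gives finer tail expansions, which we
do not recover.

Another proof can be assembled from the literature. It is classical that
strong thinning turns a law of large numbers into a Poisson
limit~\cite{thin}. The difficulty is therefore to prove such a law for the
number of eigenvalues on a half-line near the edge. For GUE it follows from
the determinantal structure and the asymptotics of the Airy
kernel~\cite{Sosh}, and it can be carried to GOE and GSE by superposition
and decimation identities~\cite{FR}. For general $\beta$ it follows from
the convergence of a tridiagonal model to the stochastic Airy operator and
a comparison with the deterministic Airy operator~\cite{RRV,Virag}. The
closest work to ours is that of Bourgade, Mody and Pain~\cite{BMP}, who
obtain a local law from the loop equations. To exclude eigenvalues beyond
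the edge they use a second local law, with moments of high order and a
union bound over small intervals.

Our purpose is to prove the Weibull limit, including that law of large
numbers, from a single second moment inequality. For a constant spectral
parameter the inequality comes from the method of Ref.~\cite{BMP}, inspired
in turn by Lee and Schnelli~\cite{LS}; see Duan~\cite{Duan} for a direct
Gaussian version and Bourgade and Huang~\cite{BH} for the edge variables.
The step we add, which we have not seen elsewhere, is to let the spectral
parameter follow the largest eigenvalue. The same inequality then bounds
this eigenvalue in a few lines (much sharper bounds are known by other
means~\cite{BMP,LR}). No determinant, special function or tridiagonal model
is needed, and the symmetry classes are treated together.

Fix $\beta>0$ and let $\lambda_1,\dots,\lambda_N$ have joint density
proportional to
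\begin{equation}
\prod_{j<k}|\lambda_j-\lambda_k|^{\beta}\,
\exp\Big(-\frac{\beta}{4}\sum_j\lambda_j^2\Big). \label{dens}
\end{equation}
The values $\beta=1,2,4$ give GOE, GUE and GSE. For $0<f\le1$, the edge
variables of the complete and of the thinned spectrum are
\begin{equation}
s_j=N^{1/6}\big(\lambda_j-2\sqrt N\big),\qquad x_j=f^{2/3}s_j ,
\label{scal}
\end{equation}
and we write $s_{\max}=\max_j s_j$. Let $n(s)$ be the number of the $x_j$
in $(s,\infty)$. The probability that none of these survives the thinning is
\begin{equation}
e_N(s,f)=\E\,(1-f)^{n(s)} . \label{gap}
\end{equation}
The semicircle density at the edge and its integral are
\begin{equation}
\rho(x)=\frac1\pi\sqrt{(-x)_+},\qquad
m(s)=\int_s^\infty\rho(x)\,dx=\frac{2}{3\pi}(-s)_+^{3/2},
\end{equation}
where $y_+=\max(y,0)$. We shall prove that $e_N(s,f)\to e^{-m(s)}$,
uniformly in $s$, whenever $f\to0$ and $Nf\to\infty$.

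In Ref.~\cite{BCP}, $\beta=1,2,4$ and the limit $N\to\infty$ is taken
first. Put $g_1=g_2=1$ and $g_4=1/2$; the customary GSE variable, used
there, is $2^{2/3}s_j$. Let $E_\beta(k,s)$ be the limiting probability that
exactly $k$ of the numbers $g_\beta^{-2/3}s_j$ exceed $s$~\cite{TW,Dieng}.
The deformed TW distribution is then
\begin{equation}
\hat e_\beta(s,f)=\sum_{k\ge0}(1-f)^kE_\beta\big(k,s/f^{2/3}\big)
=\lim_{N\to\infty}e_N\big(g_\beta^{2/3}s,f\big), \label{ehat}
\end{equation}
the second equality holding by dominated convergence. At $f=1$ this is TW.
The existence of the $E_\beta(k,s)$ serves only to define $\hat e_\beta$.

\section{Ensembles with disorder}

For completeness we first treat the other model of Ref.~\cite{BCP}, whose
argument we only rewrite in terms of random variables. This section is not
used later. It relies on the known fact that $s_{\max}$ converges in law to
a variable $S$, with the TW distribution of index $\beta$~\cite{TW,RRV}.

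Multiply the matrix by $R=(\bar\xi/\xi)^{1/2}$, where $\xi>0$ is
independent of it and has mean $\bar\xi$. The largest eigenvalue becomes
$\Lambda=R\,(2\sqrt N+N^{-1/6}s_{\max})$. If the law of $\xi$ does not
depend on $N$, then $\Lambda/(2\sqrt N)$ converges in law to $R$, whose
distribution function is $\Prob(\xi\ge\bar\xi/t^2)$ for $t>0$.

Suppose instead that $\xi/\bar\xi=1-N^{-\gamma}v_N$, where $\gamma>0$ and
$v_N$ converges in law to a standard normal variable $v$. Then $R\to1$ in
probability, and
\[
\Lambda-2\sqrt N=R\,N^{-1/6}s_{\max}
+\frac{2R^2}{1+R}\,N^{1/2-\gamma}v_N .
\]
By Slutsky's theorem we have, in law and with $S$ and $v$ independent,
\begin{equation}
N^{\min(\gamma,2/3)-1/2}\big(\Lambda-2\sqrt N\big)\longrightarrow
\begin{cases}
S, & \gamma>2/3,\\
S+v, & \gamma=2/3,\\
v, & \gamma<2/3 .
\end{cases}
\end{equation}

\section{The loop equation at the edge}

From now on $C$ denotes constants that depend only on $\beta$. Put
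$L=(Nf)^{1/3}$. By Eqs.~(\ref{dens}) and (\ref{scal}), the $x_j$ have
density
\[
p\propto\prod_{j<k}|x_j-x_k|^\beta\,
\exp\Big[-\frac\beta f\sum_j\Big(Lx_j+\frac{x_j^2}{4L}\Big)\Big].
\]
Let $z=t+i\eta$, where $\eta>0$ is a constant and
\begin{equation}
\text{either $t$ is a real constant, or}\quad t=\max(1,x_1,\dots,x_N).
\label{choice}
\end{equation}
Define
\[
r_j=\frac1{x_j-z},\qquad u=f\sum_jr_j+L+\frac z{2L},\qquad
w=z+\frac{z^2}{4L^2},\qquad Q=u^2-w,
\]
and write $w'=1+z/(2L^2)$. We have $|r_j|\le1/\eta$ and
\begin{equation}
\frac{\im u}{\eta}=f\sum_j|r_j|^2+\frac1{2L}>0 . \label{ward}
\end{equation}
Our aim is to show that $Q$ is small.

Write $\partial_j=\partial/\partial x_j$. Since
$(r_j-r_k)/(x_j-x_k)=-r_jr_k$, $x_jr_j=1+zr_j$ and $Nf=L^3$,
\begin{align*}
-\frac{2f^2}{\beta}\sum_jr_j\,\partial_j\log p
&=f^2\sum_{j\ne k}r_jr_k+2f\Big(L+\frac z{2L}\Big)\sum_jr_j+L^2\\
&=Q-f^2\sum_jr_j^2 .
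\end{align*}
This identity is algebraic, so it holds for both choices in
(\ref{choice}). Multiplying by $\bar Qp$ and integrating by parts gives the
loop equation
\begin{equation}
\E|Q|^2=f^2\,\E\Big[\bar Q\sum_j\Big(r_j^2+\frac2\beta\,\partial_jr_j\Big)
+\frac2\beta\sum_jr_j\,\partial_j\bar Q\Big]. \label{loop}
\end{equation}
There are no boundary terms. Indeed, $r_j\bar Q$ is locally Lipschitz, and
it and its gradient grow at most polynomially. The density $p$ has Gaussian
decay and is absolutely continuous in each variable, the singularities
$|x_j-x_k|^{\beta-1}$ of its derivatives being integrable.

Let $\theta_j=\partial_jz$. Almost everywhere, at most one $\theta_j$ is
nonzero, and that one equals $1$. The derivatives in (\ref{loop}) are
given by
\begin{gather*}
\partial_jr_j=-(1-\theta_j)r_j^2,\qquad
\partial_jQ=2u\,\partial_ju-\theta_jw',\\
\partial_ju=-fr_j^2+\theta_j\Big(f\sum_kr_k^2+\frac1{2L}\Big).
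\end{gather*}
By (\ref{ward}), $f\sum_j|r_j|^2\le\im u/\eta$ and
$\sum_j|\partial_ju|\le2\im u/\eta$. Hence
\[
\E|Q|^2\le\Big(1+\frac2\beta\Big)\frac f\eta\,\E\big[|Q|\im u\big]
+\frac2\beta\,\frac{f^2}{\eta^2}\,\E\big[4|u|\im u+\eta|w'|\big].
\]
The first term on the right is at most
$\frac12\E|Q|^2+C(f/\eta)^2\,\E(\im u)^2$, and $\im u\le|u|$. For both
choices of $t$, all $N$ and all $0<f\le1$, we arrive at
\begin{equation}
\E|Q|^2\le C\,\frac{f^2}{\eta^2}\,\E\big[\,|u|\im u+\eta|w'|\,\big].
\label{key}
\end{equation}

\section{From the loop equation to Weibull}

We use (\ref{key}) once for each choice of $t$. The moving point controls
the spectrum beyond the edge, and the fixed point counts the eigenvalues in
bounded intervals.

{\it The moving point.} Take for the moment $f=\eta=1$, so that $x_j=s_j$
and $L=N^{1/3}$, and let $t=\max(1,s_{\max})$. Put
\[
a=\re w=t+\frac{t^2-1}{4L^2}\ge t,\qquad Y=|u^2-a| .
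\]
Direct computation gives
\[
1\le\im w=\re w'\le|w'|,\qquad
|w'|^2=1+\frac a{L^2}+\frac1{2L^4}\le2+\frac a{L^2}.
\]
In particular $Y\le|Q|+|w'|$. Since $a>0$, the number $-a/u$ lies in the
upper half-plane, so that
\begin{equation}
Y=|u|\,\Big|u-\frac au\Big|\ge|u|\im u . \label{Y}
\end{equation}
Thus (\ref{key}) gives $\E Y^2\le C\,\E[\,Y+|w'|^2\,]$. Using
$CY\le(Y^2+C^2)/2$, we obtain
\[
\E Y^2\le C\big(1+L^{-2}\,\E a\big).
\]

If $t>1$, then $t$ is one of the $x_j$. The corresponding $|r_j|$ equals
$1$, so $\im u\ge1$ by (\ref{ward}). Then $1\le|u|\le Y$ by (\ref{Y}), and
$a\le|u|^2+Y\le2Y^2$. If $t=1$, then $a=1$. Consequently
\[
\E a\le1+2\,\E Y^2\le C+CN^{-2/3}\,\E a .
\]
As $\E a$ is finite, it follows that $\E\max(1,s_{\max})\le\E a\le C$ for
all $N$ larger than some $N_0(\beta)$. Returning to a general $f$, Markov's
inequality gives, for these $N$,
\begin{equation}
\Prob\big(n(1)>0\big)=\Prob\big(s_{\max}>f^{-2/3}\big)\le Cf^{2/3}.
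\label{tail}
\end{equation}

{\it The fixed point.} Now let $t$ be constant, and consider any sequence
of pairs $(N,f)$ with $f\to0$ and $Nf\to\infty$, so that $L\to\infty$.
Insert $|u|\im u\le|u|^2\le|Q|+|w|$ in (\ref{key}) and absorb the term in
$|Q|$ as before. This gives
\[
\E|Q|^2\le C\,\frac{f^2}{\eta^2}
\Big(\frac{f^2}{\eta^2}+|w|+\eta|w'|\Big)\longrightarrow0 .
\]
Both $u$ and the principal root $\sqrt z$ lie in the upper half-plane, so
\[
\big|\im u-\im\sqrt z\big|^2\le\big|u-\sqrt z\big|\,\big|u+\sqrt z\big|
\le|Q|+\frac{|z|^2}{4L^2}.
\]
Introduce the measure $\nu=f\sum_j\delta_{x_j}$. By (\ref{ward}) we have
shown that, for each $\eta>0$ and uniformly for bounded $t$,
\begin{equation}
\E\,\Big|\int\frac{\eta\,d\nu(x)}{(x-t)^2+\eta^2}-\im\sqrt{t+i\eta}\,\Big|
\longrightarrow0 . \label{pois}
\end{equation}

The usual Stieltjes inversion removes the smoothing. Let $\phi$ be
continuous with compact support, and let $\phi_\eta$ be its convolution
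with $\eta/[\pi(x^2+\eta^2)]$. As $\eta\to0$, $\phi_\eta$ tends to $\phi$
uniformly, and it is $O(\eta/x^2)$ outside a fixed interval. Hence
$|\phi-\phi_\eta|\le\varepsilon_\eta/(1+x^2)$ with $\varepsilon_\eta\to0$.
Eq.~(\ref{pois}) at $z=i$ shows that $\E\int d\nu/(1+x^2)$ tends to
$\im\sqrt i<1$. Integrating (\ref{pois}) against $|\phi(t)|/\pi$ to handle
$\int\phi_\eta\,d\nu$, we get
\[
\limsup\,\E\,\Big|\int\phi\,d\nu
-\frac1\pi\int\phi(t)\,\im\sqrt{t+i\eta}\;dt\,\Big|\le\varepsilon_\eta .
\]
When $\eta\to0$, $\pi^{-1}\im\sqrt{t+i\eta}$ tends to $\rho(t)$ locally
uniformly. Therefore $\int\phi\,d\nu\to\int\phi\rho\,dx$ in mean.

{\it The thinned spectrum.} For $s<1$, squeeze the indicator of $(s,1]$
between two such functions $\phi$. This shows that $\nu((s,1])\to m(s)$ in
mean. By (\ref{tail}), the interval $(1,\infty)$ is empty with probability
tending to one. For every real $s$ we thus have the law of large numbers
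\begin{equation}
f\,n(s)\longrightarrow m(s)\quad\text{in probability}. \label{lln}
\end{equation}
Since $f^{-1}\log(1-f)\to-1$, the variable $(1-f)^{n(s)}$ tends to
$e^{-m(s)}$ in probability. It lies in $[0,1]$, so its mean (\ref{gap}) has
the same limit. The convergence is uniform in $s$, because $e_N(s,f)$ is
nondecreasing in $s$ with values in $[0,1]$ and the limit is a continuous
distribution function. We have proved that, {\it for every fixed
$\beta>0$,}
\begin{equation}
\sup_s\big|e_N(s,f)-e^{-m(s)}\big|\longrightarrow0
\qquad\text{\it as } f\to0,\ Nf\to\infty . \label{main}
\end{equation}

In other words, the supremum is below any given $\varepsilon$ once $f$ is
small enough and $Nf$ is large enough. We may then let $N\to\infty$ at
fixed $f$ and use (\ref{ehat}). Since $m(g_\beta^{2/3}s)=g_\beta\,m(s)$, we
conclude that, {\it for $\beta=1,2,4$ and uniformly in $s$,}
\begin{equation}
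\lim_{f\to0}\hat e_\beta(s,f)=
\begin{cases}
\exp\Big[-\dfrac{2g_\beta}{3\pi}(-s)^{3/2}\Big], & s\le0,\\[2mm]
1, & s>0 .
\end{cases}
\end{equation}
This is the Weibull limit of Ref.~\cite{BCP}.

\section{Conclusion}

The Weibull limit of the thinned Gaussian ensembles follows from the single
inequality (\ref{key}). The Dyson index enters that inequality only through
the constant, which explains why the limit (\ref{main}) is the same for
every fixed $\beta>0$; the factor $g_4=1/2$ comes from the choice of
variable. The matrix size need not be sent to infinity before $f$ is sent
to zero. It is enough that the mean number $Nf$ of surviving eigenvalues
diverges, and this condition is also necessary, since
$e_N(s,f)\ge(1-f)^N$ for all $s$.

\end{document}
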